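# Robustness at No Statistical Cost in Online Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In online distributionally robust reinforcement learning (DR-RL), an agent trains under nominal dynamics and is judged under worst-case dynamics that it never observes. This mismatch is usually handled by a coverage assumption, or by a total variation set whose worst case only diverts probability to a fail state.

We prove that for likelihood uncertainty sets with a fail state, including reverse KL balls, robustness costs only logarithmic factors. This holds at every radius and without coverage, although the worst case can amplify a transition without bound. The main tool is a new inequality: up to a logarithm, the robust value of a policy is Lipschitz in the Hellinger distance between *nominal* trajectory laws, just as an ordinary expected return is. We obtain regret $\widetilde O(B\sqrt{dK\log|\mathcal M|})$ over $K$ episodes, where $\mathcal M$ is a model class of nominal Eluder-type dimension $d$ and $B$ is the value range. We also give a model-free algorithm with $\sqrt K$ regret. Finally, for **every** law-invariant uncertainty set, we determine the minimax regret exponent from a one-step property of the robust Bellman operator.

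## 1 Introduction

A policy trained in one environment is often deployed in a slightly different one. DR-RL prepares for this by maximizing the worst return over a set of transition kernels [7, 8]. In the online setting, the only data are trajectories from the nominal kernel.

The central difficulty is that the worst case can lead to states that training almost never reaches. Its likelihood ratios multiply along a trajectory, so a change-of-measure argument loses a factor exponential in the horizon. A second difficulty is scale: in a large state space, errors can be controlled only on average under the training distribution.

Ghosh, Atia and Wang [1] proposed that a complexity measure computed under the nominal dynamics should nevertheless control robust regret. Their value decomposition is derived under the worst-case kernel and then applied under the nominal one, and the resulting bounds cannot hold for KL or $\chi^2$ sets (Remark 2). Their proposal leads to the following question:

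> *When does nominal complexity control robust regret under general function approximation, and can it do so with no loss relative to ordinary RL?*

Our contributions are as follows.

**A robust simulation inequality on nominal trajectories.** For likelihood sets, we bound the difference of two robust values by the Hellinger distance between the nominal trajectory laws (Theorem 1). Apart from the value range, the horizon enters only through a logarithm, and the radius does not enter at all.

**Robust learning at the non-robust rate.** Optimistic maximum likelihood therefore keeps its ordinary regret bound, up to logarithms (Theorem 2). A lower bound matches its dependence on the value range, the dimension and the number of episodes.

**Model-free learning with a single realizable dual.** We give a value-based algorithm with $\sqrt K$ regret and no coverage assumption (Theorem 3). Its dual class needs to represent only the dual solution for the optimal value function.

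**The exact regret exponent of every law-invariant set.** The minimax exponent of $K$ is $1-1/q^\star$. Here $q^\star$ is the infimum of those $q$ for which some power of the robust backup is stable in nominal $L^q$ (Theorem 4). No divergence structure or smoothness is assumed.

## 2 Related Work

**Online Distributionally Robust RL.** Lu et al. [2] proved that unrestricted support shift prevents learning. They gave a tabular algorithm for total variation (TV) sets under a vanishing minimal value, and Liu and Xu [4] treated linear models with a fail state. He et al. [3] observed that these results rest on the worst case never increasing a non-failure probability. For other sets, they proved bounds in terms of a visitation ratio $C_{\rm vr}$ and constructed exponentially hard instances.

**DR-RL with Function Approximation.** Dual function classes were introduced for offline and hybrid learning in [5, 6]. They were used online in [1] and for games in [10, 11]. Likelihood sets go back to Nilim and El Ghaoui [8], and they have optimality properties in static problems [9].

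**Non-Robust RL with Function Approximation.** Our algorithms follow the global optimism of GOLF [12] and of optimistic maximum likelihood [13]. The $\ell_1$ Eluder argument is from [13]. Hellinger-based analyses, including first-order and horizon-free bounds, appear in [14, 15, 16].

**Connections and Distinctions.** We borrow the testing of Bellman residuals against weight functions from [17], optimism over a dual variable from [18], and the use of a Hellinger modulus to determine rates from [19]. The new ingredients are a potential inequality that absorbs the product of worst-case likelihood ratios, and a minimax construction showing that power transformations of the value determine the exact rate. We use no result of [1].

## 3 Preliminaries and Problem Formulation

### 3.1 Distributionally Robust Markov Decision Process

The state space $\mathcal S$ is finite but arbitrarily large. There are $A$ actions, a horizon $H$, a fixed initial state $s_1$, known rewards $r_h\in[0,1]$, and an unknown nominal kernel $P^\star$.

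**Assumption 1 (Fail state [1, 4, 5]).** There is an absorbing state $\bot$ with zero reward.

The fail state need not be nominally reachable. Uncertainty is $(s,a)$-rectangular: each nominal next-state law $P$ can be replaced by any element of a compact set $\mathcal U(P)\ni P$.

**Definition 1 (Law-invariant uncertainty set).** A rule $\mathcal U$, defined on all finite state spaces containing $\bot$, is *law-invariant* if, for $V\ge0$ with $V(\bot)=0$,
$$\rho_P(V):=\min_{Q\in\mathcal U(P)}\mathbb E_QV$$
depends only on the law of $V$ under $P$.

This includes all $\phi$-divergence balls, with mass outside the nominal support charged at the usual rate $\phi'(\infty)$. It also includes the sets of law-invariant coherent risk measures.

By adjoining a fail state of nominal mass zero, we define $\rho$ for every nonnegative function on a finite probability space. It is monotone, concave and positively homogeneous, and $\rho(V+c)\le\rho(V)+c$ for $c\ge0$. A minimizer $Q$ gives a *worst-case density* $L=Q/P$ with
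$$\mathbb EL\le1,\qquad \rho(V)=\mathbb E[LV],\qquad \rho(W)\le\mathbb E[LW]\quad\text{for all }W\ge0.\tag{1}$$
We assume $\theta:=\rho(1)>0$, since otherwise $\rho\equiv0$.

**Definition 2 (Likelihood set).** Let $\phi\in C^1(0,\infty)$ satisfy $\phi(1)=0$. Suppose that $m:=-\phi'$ is positive and that $t\,m(t)$ is nonincreasing. For $\sigma>0$, the *likelihood set* is
$$\mathcal U(P)=\Big\{Q\in\Delta(\mathcal S):\ \sum_{s:P(s)>0}P(s)\,\phi\big(Q(s)/P(s)\big)\le\sigma\Big\}.$$

The main example is $\phi(t)=-\log t$, which gives $\{Q:\mathrm{KL}(P\|Q)\le\sigma\}$. The choices $\phi(t)=t^{-c}-1$, $c>0$, give all reverse Rényi balls of order above one, including Neyman's $\chi^2$.

Reverse KL agrees with KL to second order near $P$, but it also allows transitions absent from training. For example, its ball covers the random action replacement tested in [1], with replacement probability up to $1-e^{-\sigma}$. It can be much less conservative than TV: a small bias $\Delta$ in a fair coin requires radius $\Delta$ in TV, but only about $2\Delta^2$ here.

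### 3.2 Policy and Robust Value Function

For a Markov policy $\pi$ and a nominal kernel $P$, the robust values satisfy [7]
$$Q^\pi_h(s,a)=r_h(s,a)+\rho_{P_h(\cdot|s,a)}(V^\pi_{h+1}),\qquad V_h^\pi(s)=\mathbb E_{a\sim\pi_h(s)}Q_h^\pi(s,a),$$
with $V^\pi_{H+1}=0$. Write $J_P(\pi)=V_1^\pi(s_1)$ and $J^\star=\max_\pi J_{P^\star}(\pi)$, and let $Q^\star,V^\star$ be the optimal values under $P^\star$. All values are at most
$$B:=1+\theta+\dots+\theta^{H-1}\le H.$$
For reverse KL, $\theta=e^{-\sigma}$ and $B\le\min\{H,1+1/\sigma\}$.

### 3.3 Online Distributionally Robust RL

In episode $k$, the learner executes $\pi^k$ under $P^\star$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(J^\star-J_{P^\star}(\pi^k)\big).$$

We write $\mathbb P_P^\pi$ for the nominal trajectory law and $\mathbb E_\pi$ for expectation under $\mathbb P^\pi_{P^\star}$. The Hellinger distance is given by $\mathrm{Hel}^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$.

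## 4 Robust Bellman Operator with Function Approximation

**Function approximation.** In the model-based setting, the learner knows a finite class $\mathcal M\ni P^\star$. In the model-free setting, it knows finite classes $\mathcal F_h$ of $[0,B]$-valued functions of $(s,a)$, with $\mathcal F_{H+1}=\{0\}$. For $f\in\prod_h\mathcal F_h$, let $\pi^f$ be its greedy policy and put
$$v^f_h(s)=\max_af_h(s,a),\qquad \mathcal T_hf_{h+1}(s,a)=r_h(s,a)+\rho_{P_h^\star(\cdot|s,a)}(v^f_{h+1}).$$

**Definition 3 ($\ell_1$ Eluder dimension, cf. [13, 15]).** For $E:I\times I\to[0,1]$, let $\dim(E,\varepsilon_0)$ be the largest $n$ for which there are $\varepsilon\ge\varepsilon_0$ and $i_1,\dots,i_n\in I$ with
$$\sum_{j<k}E(i_k,i_j)\le\varepsilon<E(i_k,i_k)\quad\text{for all }k\le n.$$
We replace the value $0$ by $1$.

We use two instances, both at $\varepsilon_0=1/K$:

- $d_{\mathcal M}$ is the dimension of $E\big((P,\pi),(P',\pi')\big)=\frac12\mathrm{Hel}^2(\mathbb P_P^{\pi'},\mathbb P_{P^\star}^{\pi'})$, indexed by models and deterministic policies. It does not depend on the uncertainty set, and $d_{\mathcal M}\le|\mathcal M|$.
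- $d_{\mathcal F}$ is the largest dimension of $E_h(f,f')=\mathbb E_{\pi^{f'}}[\xi_h^f(s_h,a_h)]/B$ over $h$, where $\xi_h^f=(\sqrt{f_h}-\sqrt{\mathcal T_hf_{h+1}})_+^2$.

**Dual form.** For a likelihood set and $\eta,\nu\ge0$, define
$$\ell(v;\eta,\nu)=\inf_{t>0}\{t(v+\nu)+\eta\phi(t)\}-\eta\sigma-\nu.$$
This function is nondecreasing in $v$, finite for $v>0$, and at most $v$.

**Lemma 1 (The worst case preserves rankings).** For a likelihood set, $\rho_P(V)=\max_{\eta,\nu\ge0}\mathbb E\ell(V;\eta,\nu)$. If $V$ is not almost surely zero, then at any maximizer $\lambda:=\partial_v\ell$ is continuous and positive on $(0,\infty)$, and $L=\lambda(V)$ wherever $V>0$. Moreover,
$$\lambda(v)\text{ is nonincreasing},\qquad v\lambda(v)\text{ is nondecreasing}.\tag{2}$$

When $V=0$ almost surely, we use the maximizer $(0,0)$.

**Stability under the nominal law.** The next definition applies to any law-invariant set.

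**Definition 4 (Stability index).** Let $b\in(0,1]$ and $1<q<\infty$. The set is *$(b,q)$-stable* if there is $C<\infty$ such that, on every finite space,
$$\rho_P(W)^b-\rho_P(V)^b\le\|(W^b-V^b)_+\|_{L^q(P)}\qquad(V,W\ge0),\tag{S1}$$
$$\rho_{P'}(V)^b-\rho_P(V)^b\le C\,\mathrm{Hel}(P,P')^{2/q}\qquad(0\le V\le1).\tag{S2}$$
Its *stability index* $q^\star$ is the infimum of those $q$ for which some $b$ works, with $\inf\emptyset=\infty$.

A *step* is a triple $(P,X,L)$ with $X>0$, $\rho_P(X)=1$, and $L$ a worst-case density for $X$. Throughout, $p=q/(q-1)$.

**Lemma 2 (Nominal value decomposition).**

(a) Condition (S1) holds if and only if $\|LX^{1-b}\|_{L^p(P)}\le1$ for every step.

(b) Every likelihood set satisfies (S1) with $(b,q)=(1/2,2)$.

(c) Assume (S1). For a deterministic $\pi$ and functions $v_h\ge0$ with $v_{H+1}=0$,
$$v_1(s_1)^b-J_{P^\star}(\pi)^b\le\sum_{h=1}^H\Big(\mathbb E_\pi\Big[\Big(v_h(s_h)^b-\big(r_h(s_h,a_h)+\rho_{P^\star_h(\cdot|s_h,a_h)}(v_{h+1})\big)^b\Big)_+^q\Big]\Big)^{1/q}.$$

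## 5 Optimistic Algorithms

**Algorithm 1 (Model-based).** Set $\beta=\log(2|\mathcal M|/\delta)$. In episode $k$:

1. Keep the models whose log-likelihood on past trajectories is within $\beta$ of the maximum.
2. Choose a retained model $P^k$ and a deterministic policy $\pi^k$ maximizing $J_{P^k}(\pi^k)$.
3. Execute $\pi^k$.

This is the algorithm of [13] with a robust planner. The model-free algorithm also uses finite classes $\mathcal G_h$ of maps $(s,a)\mapsto(\eta,\nu)\in[0,\infty)^2$.

**Assumption 2 (Completeness and one dual).** For every $h$, $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$. Also, some $g_h^\star\in\mathcal G_h$ gives the dual maximizer of Lemma 1 for $V^\star_{h+1}$ at every $(s,a)$.

Let $N$ bound all $|\mathcal F_h|$ and $|\mathcal G_h|$. Set $\alpha=B/K$, $\Lambda=1+\log(1+K)$ and $\iota=\log(2HN^3/\delta)$. For a pair $(f,g)$, a comparator $f'\in\mathcal F_h$ and a step-$h$ transition $(s,a,s')$, define
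$$Y=f_h-r_h-\ell\big(v^f_{h+1}(s')+\alpha;g_h\big),\qquad w=\frac{(f_h-f')_+}{f_h+\alpha},\qquad e=w^2(f_h+\alpha),\tag{3}$$
where $f_h,f',r_h,g_h$ are evaluated at $(s,a)$.

**Algorithm 2 (Model-free).** Start with the pairs $(f,g)$ satisfying $\ell(\alpha;g_h)\ge-\Lambda f_h$ everywhere. In episode $k$:

1. Keep the pairs for which $\sum_{t<k}(w_tY_t-e_t/2)\le84\Lambda B\iota$ for all $h$ and all $f'\in\mathcal F_h$.
2. Choose a retained pair $(f^k,g^k)$ maximizing $v_1^f(s_1)$. Choose arbitrarily if none remains.
3. Execute $\pi^k=\pi^{f^k}$.

Every dual function gives a lower bound on the robust backup. The dual can therefore be chosen optimistically together with $f$, with no separate fitting stage.

## 6 Theoretical Guarantees

**Theorem 1 (Robust simulation inequality).** Consider any likelihood set, at any radius. Let $P,P'$ be nominal kernels, let $\pi$ be deterministic, and put $D=\mathrm{Hel}(\mathbb P_P^\pi,\mathbb P_{P'}^\pi)$. Then
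$$\Big|\sqrt{J_P(\pi)}-\sqrt{J_{P'}(\pi)}\Big|\le62\sqrt B\;D\log\frac{3H}{D},$$
where the right side is zero at $D=0$.

For the ordinary expectation of a return in $[0,B]$, the corresponding bound is $\sqrt B\,D$. Thus $H$ nested worst-case optimizations cost one logarithm.

**Theorem 2 (Model-based regret).** For any likelihood set, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)=O\Big(\log(3HK)\sqrt{J^\star B\,d_{\mathcal M}K\log(2K)\log(2|\mathcal M|/\delta)}\Big).$$
Conversely, consider reverse KL with $\sigma\le1$, $H\ge2$ and $K\ge d\ge2$. There is a class with $d_{\mathcal M}\le|\mathcal M|=d$ on which every algorithm has worst-case expected regret $\Omega(B\sqrt{dK})$.

**Theorem 3 (Model-free regret).** For any likelihood set, under Assumption 2, with probability at least $1-\delta$, Algorithm 2 satisfies
$$\mathrm{Regret}(K)=O\Big(H\log(2K)\sqrt{J^\star B\,d_{\mathcal F}K\log(2HN/\delta)}\Big).$$

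The constants in Theorems 2 and 3 are absolute. In particular, they do not depend on $\phi$ or $\sigma$.

**Corollary 1 (Low-rank dynamics).** In the setting of Theorem 3, suppose that at each step the nominal state distributions of all policies span a space of dimension at most $R$. Then $\widetilde O(H^3B^2RA\log(2N)/\varepsilon^2)$ episodes suffice to find a policy with expected robust suboptimality at most $\varepsilon$. This covers low-rank and block MDPs with unknown features.

**Theorem 4 (Exact regret exponent).** Every law-invariant set has $q^\star\in[2,\infty]$, and the following hold.

(a) For every $q>q^\star$ and every finite $\mathcal M\ni P^\star$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le C_{\mathcal U,q}\,HB\,K^{1-1/q}\big(d_{\mathcal M}\log(2K)\log(2|\mathcal M|/\delta)\big)^{1/q}.$$

(b) For every $1<q<q^\star$, there is $c>0$ with the following property. For infinitely many $K$, there is a class of two models, with two actions and $H=O(\log K)$, on which every algorithm has worst-case expected regret at least $cK^{1-1/q}$.

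Hence $1-1/q^\star$ is the infimum of the exponents of $K$ attainable with a prefactor polynomial in $H$, $d_{\mathcal M}$ and $\log|\mathcal M|$.

**Technical novelties and implications.** For likelihood sets, $C_{\rm vr}$ is unbounded: a rare state of very small value can receive constant worst-case probability. Property (2) says that such amplification occurs only where the value falls by at least the same factor. We therefore track likelihood ratio and value jointly. This gives Lemma 2(b), and a refinement bounds the variance accumulated over the entire horizon (Lemma A).

**Remark 1 (Per-step dimensions).** Theorem 2 uses $d_{\mathcal M}$ only to bound the cumulative squared Hellinger error, so any nominal bound on that sum can be substituted. Suppose, for example, that the state-action occupancies have rank at most $R$ at each step. The squared trajectory distance is at most an absolute constant times the sum of expected squared one-step distances [21]. Together with (5) and Lemma C, this allows $d_{\mathcal M}$ to be replaced by $\widetilde O(HR)$.

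**Remark 2 (Values of the index).**

- *Likelihood sets* have $q^\star=2$, by Theorems 2 and 4(b).
- *TV sets* have $q^\star=2$. Every step has $L\le1$, which gives (S1) with $b=1$. The formula $\rho(V)=\max_{\nu\ge0}\{\mathbb E\min(V,\nu)-\sigma\nu\}$ gives (S2).
- *Ratio sets* $\{L\le\Gamma,\ \theta\le\mathbb EL\le1\}$, with $\theta<1<\Gamma$, have
$$q^\star=\max\Big\{2,\ 1+\frac{\log\Gamma}{\log(1/\theta)}\Big\}.$$
Indeed, every step has $\mathbb EL^p\le\theta\Gamma^{p-1}$. Equality holds for a step with $X\equiv1/\theta$, for which $b=1$ is best. Condition (S2) holds because $\rho$ is $\Gamma$-Lipschitz in TV. Thus every index in $[2,\infty)$ occurs.
- *KL and $\chi^2$ sets* have $q^\star=\infty$. For $X\equiv1$, any feasible nonconstant $L$ is worst-case, and $\|L\|_p>\mathbb EL=1$. The construction for Theorem 4(b), applied to this step, uses a bounded number of states. It therefore also rules out the coverage-free tabular bounds stated in [1].

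### 6.1 Comparison

The table gives leading regret terms, with logarithmic factors suppressed.

| Result | Uncertainty | Setting | Coverage | Regret |
|---|---|---|---|---|
| GOLF [12] | none | value class | none | $H^2\sqrt{d_{\rm BE}K\log N}$ |
| Lu et al. [2] | TV | tabular | none | $H\sqrt{\min\{H,1/\sigma\}SAK}$ |
| He et al. [3] | $\chi^2$ | tabular | $C_{\rm vr}$ | $(1+\sqrt\sigma)H^2\sqrt{C_{\rm vr}S^3AK}$ |
| **Theorem 2** | likelihood | model class | none | $B\sqrt{d_{\mathcal M}K\log\lvert\mathcal M\rvert}$ |
| **Theorem 3** | likelihood | value and dual classes | none | $HB\sqrt{d_{\mathcal F}K\log N}$ |
| **Theorem 4** | law-invariant | model class | none | exponent exactly $1-1/q^\star$ |

The dimension $d_{\mathcal F}$ uses squared residuals of square roots, whereas $d_{\rm BE}$ uses signed residuals. Both are $\widetilde O(R)$ when the state-action occupancies have rank $R$, but we do not claim that they are comparable in general.

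## 7 Conclusion

With a fail state, likelihood sets permit purely online robust learning at ordinary statistical rates, with general function approximation and without coverage. For all other law-invariant sets, the stability index gives the exact regret exponent. Our guarantees are statistical: like their non-robust counterparts, both algorithms optimize globally over a confidence set. We do not know whether the extra factor $H$ in the model-free bound is necessary.

## 8 Appendix

### 8.1 Proof of the main results

#### 8.1.1 Proof of Lemma 1

The assumptions make $m$ a decreasing continuous bijection of $(0,\infty)$ onto itself. Thus $\phi$ is convex and decreasing, with $\phi(0+)=\infty$ and $\phi'(\infty)=0$. Leftover mass can be sent to $\bot$ without increasing the divergence, so
$$\rho_P(V)=\min\{\mathbb E[LV]:L>0,\ \mathbb EL\le1,\ \mathbb E\phi(L)\le\sigma\}.$$
A constant slightly below one is strictly feasible. Lagrange duality gives the stated formula and the stationarity condition $V+\nu=\eta m(L)$.

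If $V$ is not almost surely zero, then $\eta>0$, and $\lambda(v)=m^{-1}((v+\nu)/\eta)$ is decreasing. Finally,
$$v\lambda(v)=\frac v{v+\nu}\cdot\eta\,\lambda(v)\,m(\lambda(v))$$
is a product of nonnegative nondecreasing functions. ∎

#### 8.1.2 Proof of Lemma 2

(a) Take $V>0$ with worst-case density $L$, and put $X=V/\rho(V)$. For $U\ge0$, let $V_t=(V^b+tU)^{1/b}$. By (1), $\rho(V_t)^b\le(\mathbb E[LV_t])^b$, with equality at $t=0$. The derivative of the right side at zero is $\mathbb E[LX^{1-b}U]$.

Suppose the moment condition holds. Apply this observation at each $t\ge0$ and use Hölder's inequality. The continuous function $t\mapsto\rho(V_t)^b$ then has upper right derivative at most $\|U\|_q$. Taking $U=(W^b-V^b)_+$ and using $V_1\ge W$ gives (S1). The case $V\ge0$ follows by continuity.

Conversely, (S1) and the limit $t\uparrow0$ give $\mathbb E[LX^{1-b}U]\le\|U\|_q$ for all $U\ge0$. This is the moment condition.

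(b) By (2), $L$ and $LX$ are oppositely monotone functions of $X$. Chebyshev's association inequality gives $\mathbb E[L^2X]\le\mathbb EL\cdot\mathbb E[LX]\le1$.

(c) Let $z_h=(v_h^b-(V_h^\pi)^b)_+$, and let $c_h(s_h)$ be the positive part in the statement. For $x\ge y\ge0$ and $r\ge0$, we have $(r+x)^b-(r+y)^b\le x^b-y^b$. Hence (S1) gives
$$z_h(s)\le c_h(s)+\|z_{h+1}\|_{L^q(P_h^\star(\cdot|s,\pi_h(s)))}.$$
Take $L^q$ norms under the nominal law of $s_h$, apply Minkowski's inequality, and sum over $h$. ∎

#### 8.1.3 Proof of Theorem 1

By law invariance, $J_P(\pi)$ depends on $P$ only through $\mathbb P_P^\pi$. We may therefore assume $D>0$.

**Step 1: Bound the values away from zero.** Set $\gamma=D^2/(4H)\le1/2$, and replace every reward $r$ in the recursion for $\rho$ by $\tilde r=(r+\gamma)/(2B)$. In this proof, let $\alpha=\gamma/(2B)$ and $\Lambda=\log(1/\alpha)\ge1$. The new values at steps $1,\dots,H$ lie in $[\alpha,1]$. The new initial value $\tilde J$ satisfies
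$$J\le2B\tilde J\le J+\gamma H.\tag{4}$$

**Step 2: Interpolate the trajectory laws.** Let $\mathbb P_t=(1-t)\mathbb P_P^\pi+t\mathbb P_{P'}^\pi$. This law need not be Markov, so we run the robust recursion on the tree of histories, using its conditional laws. Call the root value $F(t)$. All node values again lie in $[\alpha,1]$, and $F(0),F(1)$ are the two modified robust values.

We check that $F$ is continuous on $[0,1]$. For $V\ge\alpha$, Lemma 1 makes $P\mapsto\rho_P(V)$ convex and lower semicontinuous. A finite convex function on a simplex is also upper semicontinuous [22, Theorem 10.2]. Since $\rho$ is 1-Lipschitz in $V$, it is jointly continuous. Continuity of $F$ follows by backward induction. At an endpoint, children of vanishing conditional probability do not affect the limit.

**Step 3: Bound the derivative by a martingale.** Fix $t_0\in(0,1)$. At each node of depth $h<H$, let $\ell_h$, $L_h$ and $\rho_h$ be the optimal dual integrand, worst-case density and backup under $\mathbb P_{t_0}$. Let $V_h$ be the node value.

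Freeze these integrands, and define $W_H=\tilde r_H$ and
$$W_h(t)=\tilde r_h+\mathbb E_t[\ell_h(W_{h+1}(t))\mid s_1,\dots,s_h].$$
Near $t_0$, the function $W_1$ is differentiable. By duality, $W_1\le F$, with equality at $t_0$. Put $L_{<h}=\prod_{j<h}L_j$ and
$$\Xi=\sum_{h<H}L_{<h}\big(\ell_h(V_{h+1})-\rho_h\big).$$
The summands are martingale differences under $\mathbb P_{t_0}$. Since $\ell_h'(V_{h+1})=L_h$, the chain rule gives
$$W_1'(t_0)=\sum_{h<H}\mathbb E_{t_0}\Big[L_{<h}\sum_{s'}\partial_t\mathbb P_t(s'\mid s_{1:h})\big|_{t_0}\,\ell_h\big(V_{h+1}(s_{1:h},s')\big)\Big]=\partial_t\mathbb E_t[\Xi]\big|_{t_0}.$$
The last equality holds because each summand of $\Xi$ has conditional mean zero.

For $x,y\ge0$, we have $(\sqrt x+\sqrt y)^2\le((1-t)x+ty)/(t(1-t))$. Cauchy–Schwarz therefore yields
$$|W_1'(t_0)|\le\|\Xi\|_2\Big(\sum_\tau\frac{(\mathbb P_1(\tau)-\mathbb P_0(\tau))^2}{\mathbb P_{t_0}(\tau)}\Big)^{1/2}\le\frac{\|\Xi\|_2\,D}{\sqrt{t_0(1-t_0)}}.$$

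**Step 4: Telescope the variance.** Apply Lemma A at each node, with $y=V_h$. For the function $u$ defined there,
$$\mathbb E\,\Xi^2\le144\Lambda^2\sum_{h<H}\mathbb E\big[L_{<h}^2u(V_h)-L_{<h+1}^2u(V_{h+1})\big]\le144\Lambda^2u(V_1)\le169\Lambda^2F(t_0).$$

**Step 5: Integrate.** The lower right derivative of $\sqrt F$ is at least $-6.5\Lambda D/\sqrt{t(1-t)}$. Integrating, and then exchanging $P$ and $P'$, gives $|\sqrt{F(1)}-\sqrt{F(0)}|\le21\Lambda D$. By (4),
$$\Big|\sqrt{J_P(\pi)}-\sqrt{J_{P'}(\pi)}\Big|\le21\sqrt{2B}\,\Lambda D+D/2.$$
The theorem follows because $\Lambda=\log(8BH/D^2)\le2\log(3H/D)$. ∎

#### 8.1.4 Proof of Theorem 2

**Upper bound.** Work on the event of Lemma D, with $D_k$ as defined there. Optimism and Theorem 1 give
$$J^\star-J_{P^\star}(\pi^k)\le2\sqrt{J^\star}\Big(\sqrt{J_{P^k}(\pi^k)}-\sqrt{J_{P^\star}(\pi^k)}\Big)\le124\sqrt{J^\star B}\,(D_k+1/K)\log(3HK).$$
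Sum over $k$, and use $\sum_kD_k\le(K\sum_kD_k^2)^{1/2}$ and Lemma D.

**Lower bound.** Give $s_1$ zero reward and $d$ actions. Action $a$ leads with probability $x_a$ to an absorbing state of reward one, and otherwise to $\bot$. Its robust value is $G\,j(x_a)$, where $G=\sum_{i=0}^{H-2}\theta^i\ge B/2$ and $j(x)=\rho(\mathrm{Bernoulli}(x))$.

Joint convexity of KL makes $j$ convex. Also $j(0)=0$, and $j(1/2)\ge e^{-2}/4$ for $\sigma\le1$. Thus
$$j(1/2+\Delta)-j(1/2)\ge e^{-2}\Delta/2.$$
Take the $d$ instances in which one action has $x_a=1/2+\Delta$ and the others have $x_a=1/2$. For $\Delta$ a small multiple of $\sqrt{d/K}$, every algorithm makes $\Omega(K)$ suboptimal choices in expectation on some instance [20, Section 5]. ∎

#### 8.1.5 Proof of Theorem 3 and Corollary 1

On the event of Lemma B, $v_1^{f^k}(s_1)\ge J^\star$. Lemma 2(b,c) gives
$$J^\star-J_{P^\star}(\pi^k)\le2\sqrt{J^\star}\sum_h\big(\mathbb E_{\pi^k}\xi_h^{f^k}\big)^{1/2}.$$
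Lemmas B and C give $\sum_k\mathbb E_{\pi^k}\xi_h^{f^k}=O(Bd_{\mathcal F}\Lambda\iota\log(2K))$. Cauchy–Schwarz proves the theorem.

For the corollary, use $H$ episodes per round. Collect the step-$h$ transition by following $\pi^k$ to step $h$ and then taking a uniform action. Lemma B still applies, and $\xi_h^f(s,\pi_h^f(s))$ is at most $A$ times the average of $\xi_h^f(s,\cdot)$.

Apply Lemma C to $E(f,f')=\mathbb E_{\pi^{f'}}[\xi_h^f(s_h,\pi_h^f(s_h))]/B$, which has rank at most $R$. The preceding calculation bounds the average suboptimality over $K$ rounds by $\widetilde O(HB\sqrt{RA\iota/K})$. Take $\delta=\varepsilon/(2B)$ and return the policy of a uniformly random round. ∎

#### 8.1.6 Proof of Theorem 4

Split the path from $\mathrm{Bernoulli}(0)$ to $\mathrm{Bernoulli}(1)$ into $n$ pieces of Hellinger length $O(1/n)$. Then (S2) gives $\theta^b=O(n^{1-2/q})$, so $q^\star\ge2$.

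**Step 1: Upper bound.** Stability persists as $q$ increases, so some $b$ works for each $q>q^\star$. Let $D=\mathrm{Hel}(\mathbb P_P^\pi,\mathbb P_{P^\star}^\pi)$, and let $\mu,\mu^\star$ be the two step-$h$ occupancies. The triangle inequality through $\mu\otimes P_h$ and data processing give, for $h<H$,
$$\mathbb E_\pi\mathrm{Hel}^2\big(P_h(\cdot|s_h,a_h),P_h^\star(\cdot|s_h,a_h)\big)=\mathrm{Hel}^2(\mu^\star\otimes P_h,\mu^\star\otimes P_h^\star)\le4D^2.\tag{5}$$

Apply Lemma 2(c) with $v$ equal to the robust value of $\pi$ under $P$. By (S2) and (5), each summand is at most $CB^b(4D^2)^{1/q}$. Since $x-y\le b^{-1}B^{1-b}(x^b-y^b)$ for $0\le y\le x\le B$,
$$J_P(\pi)-J_{P^\star}(\pi)\le(C/b)\,HB\,(4D^2)^{1/q}.$$
Optimism, Hölder's inequality and Lemma D prove (a).

**Step 2: Locate the failure of stability.** Fix $1<q<q^\star$. Let $I_1\subseteq[0,1]$ be the closed set of $b$ for which every step has $\|LX^{1-b}\|_p\le1$. Let $I_2\subseteq(0,1]$ be the set of $b$ for which (S2) holds. It is closed upward in $(0,1]$. If $I_2$ is empty, go directly to Step 4 with $n=0$. Otherwise, let $b_2=\inf I_2$.

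We claim that $I_1\cap[b_2,1]=\emptyset$. Suppose $b$ is in this intersection. For $\tau\in(0,1)$, put $b_\tau=b+\tau(1-b)$, which lies in $I_2$. We have
$$LX^{1-b_\tau}=(LX^{1-b})^{1-\tau}L^\tau,\qquad\|L\|_1\le1.$$
Hölder's inequality and Lemma 2(a) show that the set is $(b_\tau,q/(1-\tau))$-stable. For small $\tau$, this contradicts $q<q^\star$.

Since $I_1$ is closed, there is $b'<1$ with $I_1\cap[b',1]=\emptyset$ such that either $b'=0$ or (S2) fails at $b'$.

**Step 3: Build one block that defeats all these powers.** For each step, the function $b\mapsto\log\mathbb E[L^pX^{p(1-b)}]$ is continuous and convex. At every $b\in[b',1]$, one of these functions is positive. By compactness and the minimax theorem, some finite convex combination is positive on the entire interval. Its weights can be taken rational.

Concatenate the corresponding steps independently, with multiplicities proportional to these weights. For a word $w$ of outcomes, let $P_w,L_w,X_w$ be the products along it. Then
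$$\Psi(b):=\log\sum_wP_wL_w^pX_w^{p(1-b)}>0\quad\text{on }[b',1].$$
Let $b_0$ minimize $\Psi$ on this interval, and let $\omega_w\propto P_wL_w^pX_w^{p(1-b_0)}$. For every $b\in[b',1]$, first-order optimality gives
$$-\mathrm{KL}(\omega\|P)+p\,\mathbb E_\omega\log(LX^{1-b})=\Psi(b_0)+(b-b_0)\Psi'(b_0)>0.$$

Repeat the concatenation $j$ times and call the result a *block*. Let $T$ be the set of block outcomes with a fixed empirical distribution $\omega^{(j)}$, supported within the support of $\omega$, where $\omega^{(j)}\to\omega$. Outcomes in $T$ have common products $L_T,X_T$. By Stirling's formula, their total probability satisfies $j^{-1}\log P_T\to-\mathrm{KL}(\omega\|P)$.

Fix $j$ so large that $P_TL_T^pX_T^{p(1-b)}>1$ at both $b=b'$ and $b=1$. With $Q_T=P_TL_T\le1$, this reads
$$Q_T\min\{1,X_T\}^{1-b'}>P_T^{1/q}.\tag{6}$$
In particular, $P_T<1$. Let $M\ge1$ bound $X_w$ over all block outcomes.

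**Step 4: Hide a decision behind $n$ blocks.** Take laws $P^+,P^-$ and a function $V\in[0,1]$ with
$$y:=\rho_{P^+}(V),\qquad\Delta:=y-\rho_{P^-}(V)>0,\qquad\zeta:=\mathrm{Hel}^2(P^+,P^-).$$
For a scale $c_0\in(0,1]$, let $x_i=c_0yX_T^{i-n}$.

The state records the outcomes seen in the current block. If block $i\in\{0,\dots,n-1\}$ ends in $T$, the process continues. If it ends in $w\notin T$, the process enters a state paying $x_iX_w$ and then fails. After $n$ successful blocks it reaches a decision state $z$. One action there draws an outcome from $P^+$ and the other from $P^-$, and the outcome pays $c_0V$. All other rewards are zero, and actions matter only at $z$. The two models swap the actions at $z$.

The rewards are valid if $x_i\le1/M$ for $i<n$. By homogeneity, the optimal value at a partial word $w$ of block $i$ is $x_iX_w$. Apply (1) along the blocks. A policy that takes the wrong action with probability $\vartheta$ then loses at least $\vartheta G$, where
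$$G=Q_T^nc_0\Delta.$$

Under every policy, the squared Hellinger distance between the models in one episode is $\kappa=P_T^n\zeta$. Their affinity over $K$ adaptive episodes is therefore $(1-\kappa/2)^K$. For $K=\lfloor1/(16\kappa)\rfloor$, the TV distance between the transcripts is at most $1/4$. The expected regret, averaged over the two models, is thus at least $3KG/8$.

Moreover, $H=O(n+1)=O(\log K)$, since $P_T<1$ and $\zeta\le2$. It remains to arrange $G\ge c\,\kappa^{1/q}$ along a sequence with $\kappa\to0$.

**Step 5: Choose the final decision.**

- *$I_2$ is empty.* Failure of (S2) at $b=1$ gives decisions with $\Delta\ge\zeta^{1/q}$ and $\zeta\to0$. Take $n=0$ and $c_0=1$.
- *$b'=0$ or $X_T\ge1$.* Let the two actions yield $V=1$ and $V=0$ deterministically, so that $y=\Delta=\theta$ and $\zeta=2$. Take $c_0=\min\{1,X_T\}^n/M$. By (6), $G\ge(\theta/M)P_T^{n/q}$. Let $n\to\infty$.
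- *$b'>0$ and $X_T<1$.* Failure of (S2) gives decisions with $\zeta\to0$ and
$$\zeta^{1/q}\le y^{b'}-(y-\Delta)^{b'}\le y^{b'-1}\Delta.$$
Choose $n\ge0$ with $X_T^{n+1}<y\le X_T^n$, and take $c_0=1/M$. By (6),
$$G\ge\frac{X_T}M\big(Q_TX_T^{1-b'}\big)^n\zeta^{1/q}\ge\frac{X_T}M\kappa^{1/q}.$$

The rewards are valid in each case. This proves (b). ∎

### 8.2 Key Lemmas

**Lemma A (Potential inequality).** Let $0<\alpha\le1/e$ and $\Lambda=\log(1/\alpha)$. Define
$$u(v)=v-\frac{v^2}4+\frac{v^2\log(1/v)}{8\Lambda},$$
so that $0\le u(v)\le1.05\,v$ on $(0,1]$. For a likelihood set and $V\in[\alpha,1]$, let $\rho=\rho_P(V)$, and let $L$ and $\ell$ be optimal. Then, for every $y\in[\max\{\rho,\alpha\},1]$,
$$\mathbb E[L^2u(V)]+\frac{\mathrm{Var}(\ell(V))}{144\Lambda^2}\le u(y).$$

*Proof.* Put $Z=LV$, $\bar L=L/\mathbb EL$ and $k=-\mathbb E\log\bar L\ge0$. Then $\mathbb EZ=\rho$ and
$$L^2u(V)=LZ-\frac{Z^2}4+\frac{Z^2\log L+Z^2\log(1/Z)}{8\Lambda}.$$

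**Step 1: Decrease of the potential.** By (2) and Chebyshev's association inequality,
$$\mathbb E[LZ]\le\rho,\qquad\mathbb E[Z^2\log L]\le\mathbb EZ^2\cdot\mathbb E\log L\le-\rho^2k.$$
Using $\log(y/Z)\le y/Z-1$ and $\log(1/y)\le\Lambda$, we also have
$$\mathbb E[Z^2\log(1/Z)]\le\rho^2\log(1/y)+\Lambda\mathrm{Var}Z+\rho(y-\rho).$$
The function $v-v^2/4$ increases by at least $(y-\rho)/2$ between $\rho$ and $y$. This absorbs the term $\rho(y-\rho)/(8\Lambda)$. Combining the bounds gives
$$\mathbb E[L^2u(V)]\le u(y)-\frac{\mathrm{Var}Z}8-\frac{\rho^2k}{8\Lambda}.\tag{7}$$

**Step 2: Variance of the integrand.** For $\alpha\le v<v'\le1$, put $z=v\lambda(v)$ and $z'=v'\lambda(v')$. By (2), $0\le\log(\lambda(v)/\lambda(v'))\le\Lambda$, and
$$\ell(v')-\ell(v)\le z'\log\frac{v'}v=(z'-z)\log\frac{v'}v+z\log\frac{z'}z+z\log\frac{\lambda(v)}{\lambda(v')}.$$
The first two terms sum to at most $2\Lambda(z'-z)$. For an independent copy $(V',L',Z')$, it follows that
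$$|\ell(V)-\ell(V')|\le2\Lambda|Z-Z'|+\Lambda|Z-\rho|+\rho\,|\log L-\log L'|.$$
Taking $L^2$ norms gives $\mathrm{sd}(\ell(V))\le3\Lambda\,\mathrm{sd}(Z)+\rho\,\mathrm{sd}(\log L)$.

Now $|\log\bar L|\le\Lambda$, and $x^2\le(2+|x|)(e^x-1-x)$ for all real $x$. Hence $\mathrm{Var}(\log L)\le3\Lambda k$, and
$$\mathrm{Var}(\ell(V))\le18\Lambda^2\mathrm{Var}Z+6\Lambda\rho^2k.$$
Comparison with (7) completes the proof. ∎

**Lemma B (Model-free confidence sets).** Use the parameters of Algorithm 2, and suppose Assumption 2 holds. Let $\mu_h^t$ be the law of the step-$h$ state-action pair in round $t$, given the earlier rounds. With probability at least $1-\delta$, the pair $(Q^\star,g^\star)$ is always retained, and for all $k,h$,
$$\sum_{t<k}\mathbb E_{\mu_h^t}\xi_h^{f^k}\le672\Lambda B\iota+5B.$$

*Proof.* **Step 1: The true pair is in the initial set.** Completeness gives $Q_h^\star\in\mathcal F_h$. Let $V=V^\star_{h+1}$. If $V=0$ almost surely, then $\ell\equiv0$. Otherwise, (2) gives
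$$\ell(V+\alpha)-\ell(\alpha)\le(V+\alpha)\lambda(V+\alpha)\log(1+V/\alpha)\le\Lambda LV.$$
Since $\mathbb E\ell(V+\alpha)\ge\rho(V)\ge0$, taking expectations gives $\ell(\alpha)\ge-\Lambda\rho(V)\ge-\Lambda Q_h^\star$.

**Step 2: A second-moment bound.** For any initial pair, both $Y$ and $Y+\alpha$ lie in $[-3B,c]$, where $c=2\Lambda(f_h+\alpha)\le4\Lambda B$. Every variable $U$ in this interval satisfies
$$\mathbb E[U^2\mid s,a]\le3Bc+(c-3B)\,\mathbb E[U\mid s,a].\tag{8}$$
Set $\tau=1/(84\Lambda B)$. We use $\exp(x)\le1+x+x^2$ for $|x|\le1$. We also use Ville's inequality: a nonnegative supermartingale starting at one ever exceeds $\exp(\iota)$ with probability at most $\exp(-\iota)$.

**Step 3: The true pair passes every test.** For this pair, $\mathbb E[Y\mid s,a]\in[-\alpha,0]$. By (8), $\mathbb E[w^2Y^2\mid s,a]\le9\Lambda B\,e$, with $e$ as in (3). Thus $\mathbb E\exp(\tau(wY-e/2))\le1$. Ville's inequality bounds the test statistic by $\iota/\tau=84\Lambda B\iota$ at all times.

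**Step 4: Retained pairs have small residuals.** Fix an initial pair and take $f'=\mathcal T_hf_{h+1}\in\mathcal F_h$. Weak duality gives $\mathbb E[Y+\alpha\mid s,a]\ge f_h-f'$.

Under $\mu_h^t$, put $G=\mathbb E[w(Y+\alpha)]$ and $U=w(Y+\alpha)-e/2$. Then $G\ge\mathbb Ee$ and $\mathbb EU\ge G/2$. By (8), $\mathbb E[w^2(Y+\alpha)^2]\le10\Lambda BG$. Since $e\le B$,
$$\mathbb EU^2\le21\Lambda BG\le42\Lambda B\,\mathbb EU.$$
Consequently $\mathbb E\exp(-\tau U)\le\exp(-\tau\,\mathbb Ee/4)$. If the pair is retained in round $k$, Ville's inequality gives
$$\frac14\sum_{t<k}\mathbb E_{\mu_h^t}e\le\sum_{t<k}U_t+\frac\iota\tau\le\frac{2\iota}\tau+K\alpha.$$
Finally, $\xi_h^f\le(f_h-f')_+^2/f_h\le e+\alpha$, with $0/0=0$. A union bound over at most $2HN^3$ events completes the proof. ∎

### 8.3 Technical Lemmas

The next two lemmas are standard [12, 13]. We include their proofs.

**Lemma C (Eluder counting).** Let $d=\dim(E,1/K)$. If $\sum_{t<k}E(i_k,i_t)\le\beta$ for all $k\le K$, then
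$$\sum_{k\le K}E(i_k,i_k)\le1+d(1+\beta\log K).$$
If $E$ is a finite matrix of rank at most $R$, then $d=O(R\log(2RK))$.

*Proof.* Fix $\varepsilon\ge1/K$. Place the indices $k$ with $E(i_k,i_k)>\varepsilon$, in order, into $\lfloor\beta/\varepsilon\rfloor+1$ buckets. Some bucket always has $\sum_tE(i_k,i_t)\le\varepsilon$, and we put $k$ there. Each bucket receives at most $d$ indices, so there are at most $d(1+\beta/\varepsilon)$ in total. Integrate this count over $\varepsilon\in[1/K,1]$.

For the second claim, choose a basis of columns of maximal volume. By Cramer's rule, $E(i,j)=\langle x_i,y_j\rangle$ with $x_i,y_j\in[-1,1]^R$. For a sequence as in Definition 3, put $\Sigma_k=(RK^2)^{-1}I+\sum_{j<k}y_{i_j}y_{i_j}^\top$. Then $\|x_{i_k}\|_{\Sigma_k}^2\le2\varepsilon^2$, so $\|y_{i_k}\|^2_{\Sigma_k^{-1}}>1/2$. Comparing determinants gives $(3/2)^n\le(1+nRK^2)^R$. ∎

**Lemma D (Likelihood confidence sets).** With probability at least $1-\delta$, Algorithm 1 always retains $P^\star$, and $D_k=\mathrm{Hel}(\mathbb P_{P^k}^{\pi^k},\mathbb P_{P^\star}^{\pi^k})$ satisfies
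$$\sum_{k\le K}D_k^2=O\big(d_{\mathcal M}\log(2K)\log(2|\mathcal M|/\delta)\big).$$

*Proof.* For $P\in\mathcal M$, let $Z_k$ be its likelihood ratio against $P^\star$ before episode $k$, and let $S_k=\sum_{t<k}\mathrm{Hel}^2(\mathbb P_P^{\pi^t},\mathbb P_{P^\star}^{\pi^t})$. Both $Z_k$ and $\sqrt{Z_k}\exp(S_k/2)$ are nonnegative supermartingales.

With probability at least $1-\delta$, both stay below $\exp(\beta)$ for every $P$. Then $P^\star$ is retained. Every retained $P$ has $Z_k\ge\exp(-\beta)$, and hence $S_k\le3\beta$. Apply Lemma C. ∎
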